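\documentclass[notitlepage, onecolumn]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[noadjust]{cite}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}

\title{On the Optimal Synchronization Rate of Second-Order Nonlinear Systems with Finite Packets and No Time Stamps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much must be transmitted to synchronize second-order nonlinear agents at a constant velocity when packets can be lost or reordered. The agents share a clock and have local velocity tracking controllers. On each link, one of any $k$ consecutive packets arrives within a fixed time, and the others can have any delay. We show that one bit per packet, with no time stamp, suffices on every directed graph rooted at a leader, and on every rooted graph in the leaderless case. We then find the optimal leader--follower rate for deterministic protocols with $q$-valued packets, assuming $k\ge3$ and exponential local tracking. The supremum of the numbers $\gamma$ for which an error $O(e^{-\gamma\ln^2t})$ can be guaranteed is
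$\lambda(q-1)/(8m\ln(k-1))$.
Here $m$ is the dimension of the positions, and $\lambda$ is the least number of links entering a strongly connected component that has no leader. For $q\ge3$, exponential convergence can be guaranteed if and only if there is no such component. When there is one, it requires packets asymptotically as long as a time stamp. We also find the asymptotically optimal exponential rate when packets have a large finite lifetime. The results are applied to Euler-Lagrange systems.
\end{abstract}

\section{Introduction}

Synchronization is a basic task in the coordination of robots and autonomous vehicles: agents that exchange information only with their neighbors must reach a common position and a common velocity \cite{RenCao}. Since this information travels over imperfect channels, much effort has gone into weakening the assumptions on the communication process. For mechanical systems, constant delays are treated in \cite{Nuno} and irregular delays in \cite{APT14}.

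A particularly weak assumption was proposed by Abdessameud, Polushin and Tayebi \cite{APT}, and a version of it was later used for linear agents in \cite{AT}. The agents transmit at sampling instants, and packets may be lost or delayed without bound. It is only required that, on each link, one of any $k$ consecutive packets arrive within a time $h$. The schemes in \cite{APT,AT} send real vectors together with a time stamp, which lets the receiver discard outdated packets and extrapolate the others. The stamp of the $\sigma$-th packet has about $\log_2\sigma$ bits, and it cannot simply be wrapped around because the delays are unbounded. The packets would therefore grow without limit even if the data were quantized. This leaves open whether stamps are needed, and what performance is possible with packets of a fixed size.

Packets of a fixed size are the subject of data-rate theorems \cite{Nair,MS} and of quantized consensus. On connected undirected graphs, one bit per step gives exponential consensus of integrators \cite{LFXZ}, also under bounded delays \cite{LLX}, and two bits suffice for second-order agents \cite{LX}. These consensus results use decoders that know the place of each received symbol in the transmitted sequence. That knowledge is what the channel of \cite{APT} removes.

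Channels that lose and reorder packets have been studied in distributed computing, in an asynchronous setting with acknowledgements. There, bounded headers permit reliable transmission \cite{Afek}, at a cost that grows with the number of delayed packets \cite{Mansour,Tempero}. We take from this work the ideas of outnumbering old packets and of storing packets to imitate another message. Information theory has considered timing channels \cite{Khanna,KP} and random permutation channels \cite{Makur}. To our knowledge, none of these results determines what can be sent when a fixed fraction of the packets is timely and the rest have arbitrary delays.

In this paper, we answer these questions for the model of \cite{APT}, in which the agents share a clock and have local tracking controllers. First, both synchronization objectives of \cite{APT} are achieved, under the same graph conditions, with one bit per packet and with no knowledge of the graph, of $k$ or of $h$. Second, we compute the best leader--follower rate that a deterministic protocol with $q$-valued packets can guarantee, for $k\ge3$ and exponential local tracking. If some strongly connected component contains no leader, the error decays on the scale $e^{-\gamma\ln^2t}$, and the optimal constant is
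\begin{equation}\label{gstar}
\gamma^*=\frac{\lambda\,(q-1)}{8\,m\ln(k-1)},
\end{equation}
where $m$ is the dimension of the positions and $\lambda$ is the least number of links entering such a component. Third, under the same assumptions, we determine what exponential convergence requires. For a fixed $q\ge3$ it is possible exactly when every component contains a leader. On other graphs it needs packets of $(1+o(1))\log_2\sigma$ bits, so the time stamps of \cite{APT} have the optimal length to leading order. If the packets have a lifetime of $D$ sampling periods, the best exponential rate on these graphs is of order $\ln^2D/D$, and we find its leading constant.

\section{Background}

\subsection{Graph theory}

Let $\G=(\mathcal N,\mathcal E)$ be a directed graph on $n$ nodes, where $(j,i)\in\mathcal E$ is a link from $j$ to $i$. A node is a \emph{root} if it has a directed path to every other node, and $\G$ is \emph{rooted} if it has a root. A \emph{component} is a maximal set of nodes that can all reach one another; it may be a single node. The components can be ordered so that every link between two of them points forward. In a rooted graph, the roots form a component that no link enters.

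Given a set $\mathcal L\subseteq\mathcal N$ of leaders, let $\lambda$ be the least number of links entering a component that contains no leader. We set $\lambda=\infty$ if every component contains a leader. For a directed tree whose only leader is its root, and $n\geq2$, one has $\lambda=1$. For a strongly connected graph with a leader, $\lambda=\infty$.

\subsection{Notation and preliminary result}

We write $|\cdot|$ for the Euclidean norm and for the cardinality of a finite set, $\operatorname{vol}$ for Lebesgue measure, and $f\asymp g$ if $f=O(g)$ and $g=O(f)$. For $\theta\in\R^d$, let $b(\theta)$ be the infinite bit string that consists of a prefix-free code for the integer parts of the coordinates, followed by the interleaved binary digits of their fractional parts. The first $P$ bits of $b(\theta)$ give an estimate of $\theta$ with error $O(2^{-P/d})$. The estimate is taken to be zero while the integer parts are incomplete.

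We use Hoeffding's inequality \cite{Hoeffding}: if $Z_l\in[0,c_l]$ are independent, their sum exceeds its mean by $y>0$ or more with probability at most $\exp(-2y^2/\sum c_l^2)$. We also need sets with small overlaps, as used in superimposed coding \cite{KS}.

\begin{lemma}\label{sets}
For every $\delta\in(0,1)$ there is an integer $B$ with the following property. For every integer $W\ge1$, there are $2^W$ subsets of $\{1,\dots,BW\}$, each with $W$ elements, any two of which share at most $\delta W$ elements.
\end{lemma}

\begin{proof}
Take $B\ge4^{1/\delta}$, and identify a word $c\in\{1,\dots,B\}^W$ with the set $\{(l-1)B+c_l:1\le l\le W\}$. At most $2^WB^{(1-\delta)W}$ words agree with a given word in more than $\delta W$ places. A greedy choice therefore yields at least $B^{\delta W}2^{-W}\ge2^W$ words.
\end{proof}

\section{Problem Formulation}

\subsection{System Model}

The agents $i\in\mathcal N$ obey
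\begin{equation}\label{model}
\dot p_i=v_i,\qquad \dot v_i=F_i(p_i,v_i,u_i),
\end{equation}
where $p_i,v_i\in\R^m$ are the position and the velocity, $u_i$ is the input, and $F_i$ is locally Lipschitz. Each agent measures its own state. As in \cite{APT}, all agents know the time $t$.

\subsection{Communication Process}

Fix a sampling period $T>0$ and an integer $q\ge2$. At each instant $\sigma T$, $\sigma=1,2,\dots$, one symbol from $\{0,\dots,q-1\}$ is sent on each link $(j,i)\in\mathcal E$. This packet arrives after a delay $\tau_\sigma^{(j,i)}\in[0,\infty]$, where $\infty$ means that it is lost. Packets are neither altered nor duplicated. For each arriving packet, the receiver observes the link, the arrival time and the symbol. It does not observe $\sigma$, and simultaneous arrivals are unordered. The following is the communication assumption of \cite{APT}, where $k$ is denoted by $k^*$.

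\begin{assumption}\label{A1}
On each link, at least one of any $k$ consecutive packets has delay at most $h$.
\end{assumption}

Delays that satisfy Assumption~\ref{A1} are called \emph{admissible}. A \emph{protocol} is a deterministic rule by which each agent computes its symbols and its input from the time, its own past states, and its earlier arrivals. A leader may also use a vector $\theta\in\R^d$ known to all leaders, and the dependence on $\theta$ must be Borel measurable. Memory and computation are not restricted. Unless stated otherwise, a protocol may depend on $\G,\mathcal L,k,h,T$ and may send different symbols on different links.

\subsection{Problem statement}

We consider the two objectives of \cite{APT}.

\begin{objective}\label{O1}
If $\mathcal L\ne\emptyset$, the leaders know a constant velocity $v_d\in\R^m$, and the error
$E(t):=\max_{i,j}\big(|p_i(t)-p_j(t)|+|v_i(t)-v_d|\big)$
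must tend to zero.
\end{objective}

\begin{objective}\label{O2}
If $\mathcal L=\emptyset$, then $p_i-p_j\to0$ and $v_i\to v_c$ must hold for all $i,j$ and some $v_c\in\R^m$.
\end{objective}

A protocol \emph{guarantees the rate} $\phi$ if $E(t)=O(\phi(t))$ for every $v_d$, all initial states and all admissible delays. The implied constant may depend on all three.

Following \cite{APT}, the local control design is separated from the network problem. Let $v_{r_i}$ be a continuously differentiable reference velocity whose derivative is available to agent $i$, and let $e_i=v_i-v_{r_i}$.

\begin{assumption}\label{A2}
Each agent has a tracking controller for which $e_i$ is bounded, and $e_i\to0$ whenever $v_{r_i}$ and $\dot v_{r_i}$ are bounded.
\end{assumption}

Statements about rates need a quantitative version.

\begin{assumption}\label{A3}
Each agent has a tracking controller for which $e_i(t)=O(e^{-c_et})$, where $c_e>0$ is fixed.
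\end{assumption}

\section{Synchronization Scheme Design}

We first reduce synchronization to the estimation of a constant vector. We then give three estimation schemes and a lower bound that applies to all protocols.\footnote{We do not use the small-gain estimates of \cite{APT}. In the notation of that paper, the asserted gain $1/\mu_i<1$ from $\phi_i$ to $\eta_i$ cannot hold, since $\varepsilon_i=0$ and a constant $\phi_i$ give $\eta_i\to-\phi_i$.}

\subsection{Design of the reference velocities}

Suppose that agent $i$ has a piecewise constant estimate $\hat\theta_i$ of a common vector $(p_0,v_0)\in\R^{2m}$. Define $\bar\theta_i=(\bar p_i,\bar v_i)$ and $v_{r_i}$ by
\begin{equation}\label{ref}
\ddot{\bar\theta}_i+2\dot{\bar\theta}_i+\bar\theta_i=\hat\theta_i,\qquad
v_{r_i}=\bar v_i-(p_i-\bar p_i-t\bar v_i).
\end{equation}
The derivative $\dot v_{r_i}=(1+t)\dot{\bar v}_i+\dot{\bar p}_i+\bar v_i-v_i$ is continuous and available to the agent.

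\begin{proposition}\label{Pcontrol}
Let $\phi(t)$ be one of $t^{-2}$, $e^{-\gamma\ln^2t}$, $e^{-ct^{2/3}}$ and $e^{-\alpha t}$, with $\gamma,c>0$ and $0<\alpha<1$. Suppose that $\hat\theta_i-(p_0,v_0)=O(\phi)$. Under Assumption~\ref{A2}, $p_i-p_0-tv_0\to0$ and $v_i-v_0\to0$. Under Assumption~\ref{A3}, with $\alpha<c_e$, both errors are $O(t\phi(t))$.
\end{proposition}

\begin{proof}
Each $\phi$ satisfies $\phi(s)\le Ce^{\alpha(t-s)}\phi(t)$ for $1\le s\le t$; in the first three cases this holds for any $\alpha>0$. Hence a stable linear filter with all poles at $-1$ maps an input that is $O(\phi)$, or $O(t\phi)$, to a state of the same order. It follows that $\zeta:=\bar p_i-p_0+(1+t)(\bar v_i-v_0)$ and $\dot\zeta$ are $O(t\phi)$, and so tend to zero. With $\tilde p=p_i-p_0-tv_0$, one has
\[
v_i-v_0=\dot{\tilde p}=-\tilde p+\zeta+e_i,\qquad v_{r_i}=v_0-\tilde p+\zeta .
\]
Since $e_i$ is bounded, so are $\tilde p$, $\dot{\tilde p}$, $v_{r_i}$ and $\dot v_{r_i}$. Assumption~\ref{A2} gives $e_i\to0$, and then $\tilde p,\dot{\tilde p}\to0$. Under Assumption~\ref{A3}, $e_i=O(\phi)$, which gives the rate.
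\end{proof}

\subsection{Estimation with one-bit packets}\label{onebit}

Let $\beta_r=2^{r^2}$. Time is divided into frames $r=1,2,\dots$, and frame $r$ consists of $\beta_r$ slots of $2\beta_r$ packets. To send $r^2$ bits, an agent selects the corresponding slot. It sends ones in the first $\beta_r$ packets of that slot and zeros in the rest of the frame. The receiver outputs the first slot of the frame at whose end the number of ones received on that link since time zero exceeds $\beta_1+\dots+\beta_{r-1}$. If there is no such slot, it outputs the first one.

This number cannot be exceeded before the selected slot. It is exceeded by the end of that slot as soon as $\lfloor\beta_r/k\rfloor>\beta_1+\dots+\beta_{r-1}$ and $\beta_rT\ge h$. Thus all but finitely many frames are decoded correctly.

On top of these frames we run the MinMax rule of Charron-Bost and Moran \cite{CBM}, with restarts. Each agent has a proposal $\theta_i\in\R^d$. Its string is $b(\theta_i)$ preceded by a $0$ if it is a leader, and by a $1$ otherwise. The frames are grouped into stages $s=1,2,\dots$, where stage $s$ has $2s$ rounds of $s$ frames. If $r_s$ is the index of the first frame of stage $s$, each round of that stage can carry $P_s=sr_s^2$ bits.

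At the start of stage $s$, each agent loads the first $P_s$ bits of its string into a register. In every round it sends the register on all outgoing links. In the first $s$ rounds, it then replaces the register by the lexicographic minimum of its own and the received values. In the last $s$ rounds it uses the maximum. The final register, without its first bit, defines the estimate $\hat\theta_i$ that is held during stage $s+1$.

\begin{proposition}\label{Pbit}
Let $\G$ be rooted and let Assumption~\ref{A1} hold. There is a root $j$, which is a leader if some root is a leader, such that $\hat\theta_i(t)-\theta_j=O(t^{-l})$ for all $i$ and every $l>0$.
\end{proposition}

\begin{proof}
Let $j$ be a root whose string is least among the roots. Consider a stage $s\ge n$ in which all frames are decoded correctly. After $s$ rounds, each agent holds the least prefix among the agents that can reach it, itself included. The roots are reached only by roots, so they hold the prefix of $j$. Every other agent is reached by $j$, so it holds a value that is no greater. After $s$ more rounds, all agents hold the prefix of $j$. Finally, $r_s\asymp s^3$, so $P_s\asymp s^7$, whereas stage $s+1$ ends at a time $2^{O(s^6)}$.
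\end{proof}

\subsection{Estimation over a one-way link}\label{oneway}

From now on $k\ge3$ and $h$ are known to the agents. Divide time into \emph{cells} of $k+\lceil h/T\rceil$ packets. A \emph{pulse} of a symbol $a\ne0$ fills the first $k$ packets of a cell with $a$. All other packets are zeros. For a given link and symbol $a$, let $X$ be the set of cells that contain a pulse of $a$, and $Y$ the set of cells during which at least one $a$ arrives. Then
\begin{equation}\label{XY}
X\subseteq Y,\qquad |Y\cap[1,c]|\le k\,|X\cap[1,c]|\quad\text{for all }c.
\end{equation}
The first relation follows from Assumption~\ref{A1}, and the second holds because packets are not duplicated. We assign the cells cyclically to the $q-1$ nonzero symbols. Each symbol then has its own sequence of cells, on which \eqref{XY} holds, and we describe a code for one symbol.

Fix $\kappa>k-1$. Choose $\delta\in(0,1)$ and an integer $J\geq1$ such that
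\begin{equation}\label{slack}
\delta+\kappa^{-J}<\kappa-(k-1),
\end{equation}
and take $B$ from Lemma~\ref{sets}. For a positive integer $S_1$, put
\[
S_r=\lceil\kappa S_{r-1}\rceil\quad(r\ge2),\qquad S_r=0\quad(r\le0),\qquad w_r=S_r-S_{r-1}.
\]
As $\kappa>2$, we have $\max\{S_1,S_1\kappa^{r-2}\}\le w_r\le2S_1\kappa^{r-1}$. Cut the message into blocks $z_1,z_2,\dots$ of $n_1,n_2,\dots$ bits, where
\begin{equation}\label{fit}
n_1+\dots+n_{r+J}\le w_r\quad\text{for all }r.
\end{equation}
Frame $r$ consists of $2^{n_r}$ slots of $Bw_r$ cells. The sender places $w_r$ pulses in the slot numbered $z_r$. Their positions in the slot form the set of Lemma~\ref{sets}, with $W=w_r$, indexed by the string $z_1\cdots z_{r+J}$. Thus the slot carries the current block, and the pattern inside it separates messages that will differ within $J$ frames.

\begin{lemma}\label{decode}
At the end of frame $r$, the receiver can determine $z_1,\dots,z_r$.
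\end{lemma}

\begin{proof}
Suppose that two messages, with pulse sets $X$ and $X'$, both satisfy \eqref{XY} with the observed $Y$ up to the end of frame $r$. Suppose that they first differ in block $l\le r$, with $z_l<z_l'$. Restrict all sets to the cells up to the end of slot $z_l$ of frame $l$. Then $|X|=S_l$ and $|X'|=S_{l-1}$.

The frames before $l-J$ contribute at most $S_{l-J-1}\le\kappa^{-J}S_{l-1}$ cells to $X\cap X'$. In each frame $j$ with $l-J\le j<l$, the two patterns have different indices, so they share at most $\delta w_j$ cells. Hence
\[
|Y|\ge|X\cup X'|\ge S_l+(1-\delta-\kappa^{-J})S_{l-1}>kS_{l-1}=k|X'|.
\]
The strict inequality follows from \eqref{slack} if $l\ge2$, and from $S_1>0$ if $l=1$. This contradicts \eqref{XY}.
\end{proof}

\begin{proposition}\label{Poneway}
Let $\kappa>k-1$. Under Assumption~\ref{A1}, one link can carry $q-1$ bit strings so that, at time $t$, the receiver knows the first
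\begin{equation}\label{bits}
\frac{\ln^2t}{8\ln\kappa\,\ln2}+O(\ln t)
\end{equation}
bits of each. The number of bits of each string that the sender needs by time $t$ is also of the form \eqref{bits}. Both numbers are fixed in advance.
\end{proposition}

\begin{proof}
Take $n_r=\lceil r\log_2\kappa\rceil$, and take $S_1$ so large that \eqref{fit} holds. Frame $r$ has $Bw_r2^{n_r}\asymp\kappa^{2r}$ cells, so during this frame $r=\ln t/(2\ln\kappa)+O(1)$. The receiver knows $n_1+\dots+n_{r-1}$ bits and the sender needs $n_1+\dots+n_{r+J}$. Both sums equal $\frac12r^2\log_2\kappa+O(r)$.
\end{proof}

\subsection{Estimation inside a component}

Inside a component, a receiver can answer its sender along a directed path. We use this in the manner of Orlitsky's interactive schemes \cite{Orlitsky}: the receiver narrows the message down to a short list and asks for a few bits that identify it.

\begin{proposition}\label{Ptwoway}
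Let Assumption~\ref{A1} hold, and let $\C$ be a component with at least two agents. There are an integer $\rho\ge2$ and a fixed schedule of rounds on the internal links of $\C$ such that, in round $s$, every link delivers an arbitrary message of $\rho^s$ bits without error. Round $s$ ends at a time $\asymp\rho^s$ if $q\ge3$, and at a time $\asymp\rho^{3s/2}$ if $q=2$.
\end{proposition}

\begin{proof}
We use cells and pulses, so \eqref{XY} holds. Suppose that at most $S\ge1$ pulses of a symbol have been sent on a link, where the bound $S$ is fixed in advance. A \emph{burst} sends one of $M$ values by filling one of $M$ slots of $kS+1$ cells with pulses. By \eqref{XY}, this slot is the first one contained in $Y$. After the burst, the bound $S$ can be replaced by $(k+2)S$.

Let $Q=8k^2(2n+1)|\mathcal E|$, let $\rho\ge(k+2)^{2Q}$ be a power of $4$, and write $W=\rho^s$. Take $B$ from Lemma~\ref{sets} with $\delta=1/(4k)$. Round $s$ has two parts.

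In the first part, each sender places $W$ pulses of the symbol $1$ in $BW$ cells, according to the set indexed by its message. We check below that at most $2W$ pulses of this symbol have then been sent on the link. So $Y$ contains at most $2kW$ of these cells. Call a message a candidate if its set lies in $Y$. The true message is a candidate. There are fewer than $4k$ candidates, because $4k$ of the sets cover at least
\[
4kW-\binom{4k}{2}\frac{W}{4k}>2kW
\]
cells. Taking one coordinate for each pair of candidates, the receiver finds $8k^2$ coordinates whose values identify the message.

In the second part, the receiver sends the numbers of these coordinates to the sender along a fixed path in $\C$, and the sender returns the $8k^2$ requested bits. Bursts with $M=\sqrt W$ are used one after another. A coordinate takes two bursts per hop, so at most $Q$ bursts serve all links.

If $q\ge3$, the bursts use the symbol $2$. The number of pulses of the symbol $1$ is then at most $\rho+\dots+\rho^s\le2W$. Every burst in round $s$ has at most $(k+2)^{Qs}\le\sqrt W$ pulses. The round thus has $\asymp W$ cells.

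If $q=2$, the bursts use the symbol $1$. Suppose that at most $W$ pulses have been sent when round $s$ begins, which is true for $s=1$. The bound is $2W$ after the first part, and at most $2(k+2)^QW\le\rho W$ after the second. This closes the induction. Each burst has $\asymp W$ pulses, so the round has $\asymp W^{3/2}$ cells.
\end{proof}

\subsection{Limits of estimation}

An \emph{estimate} at agent $i$ is any quantity $\hat\theta(t)$ determined by what that agent has observed up to time $t$. The velocity $v_i(t)$ is an example. The next result is proved in Appendix~\ref{app}.

\begin{proposition}\label{Plower}
Let $k\ge3$ and $1\le\lambda<\infty$, and let the leaders know $\theta\in\R^d$. Fix a protocol, the initial states, and a ball in $\R^d$. Let $\hat\theta$ be an estimate at an agent of a component that has no leader and is entered by $\lambda$ links. Put $\Delta(t)=|\hat\theta(t)-\theta|$. In each case below, there are a point $\theta$ of the ball and admissible delays with the stated property.
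\begin{itemize}
\item[i)] For a fixed $q$,
\[
\liminf_{t\to\infty}\frac{-\ln\Delta(t)}{\ln^2t}\le\frac{\lambda(q-1)}{8d\ln(k-1)}.
\]
\item[ii)] If packet $\sigma$ takes values in $\{0,\dots,q_\sigma-1\}$, where $q_\sigma\ge2$ is nondecreasing and satisfies $\liminf_\sigma q_\sigma\ln^2\sigma/\sigma=0$, then $\liminf_{t\to\infty}(-\ln\Delta(t))/t\le0$.
\item[iii)] For a fixed $q$ and an integer $D\ge2$, all finite delays are at most $DT$ and
\[
\liminf_{t\to\infty}\frac{-\ln\Delta(t)}{t}\le(1+\epsilon_D)\frac{\lambda(q-1)}{2d\ln(k-1)}\,\frac{\ln^2D}{DT},
\]
where $\epsilon_D$ depends only on $D,k,q$ and tends to zero as $D\to\infty$.
\end{itemize}
\end{proposition}

\subsection{Main result}

The first theorem shows that neither real-valued packets nor time stamps are needed for synchronization.

\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold. There is a protocol with $q=2$ that does not depend on $\G$, $n$, $k$ or $h$ and that, for arbitrary initial states,
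\begin{itemize}
\item achieves Objective~\ref{O1} if some leader is a root of $\G$;
\item achieves Objective~\ref{O2} if $\mathcal L=\emptyset$ and $\G$ is rooted, with $v_c$ equal to the initial velocity of a root.
\end{itemize}
\end{theorem}

\begin{proof}
Use the scheme of Section~\ref{onebit}, with the proposal $(p_i(0),v_d)$ for a leader and $(p_i(0),v_i(0))$ for any other agent. Apply Proposition~\ref{Pbit}, and then Proposition~\ref{Pcontrol} with $\phi(t)=t^{-2}$.
\end{proof}

The second theorem gives the optimal rate.

\begin{theorem}\label{T2}
Let Assumptions~\ref{A1} and~\ref{A3} hold, with $k\ge3$ and $q\ge2$. Suppose that some leader is a root and that $\lambda<\infty$. Let $\gamma^*$ be given by \eqref{gstar}.
\begin{itemize}
\item[i)] For every $\gamma<\gamma^*$, some protocol guarantees the rate $e^{-\gamma\ln^2t}$.
\item[ii)] For every protocol, all initial states and every ball in $\R^m$, there are a velocity $v_d$ in the ball and admissible delays such that $\liminf_{t\to\infty}(-\ln E(t))/\ln^2t\le\gamma^*$.
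\end{itemize}
\end{theorem}

\begin{proof}
Part ii) is Proposition~\ref{Plower}~i) with $\theta=v_d$ and $\hat\theta=v_i$.

For part i), we deliver the bits of $b(v_d)$ and apply Proposition~\ref{Pcontrol} with $(p_0,v_0)=(0,v_d)$. Links inside components use Proposition~\ref{Ptwoway}, and links between components use Proposition~\ref{Poneway}. All schedules are fixed in advance.

In a component with a leader, each agent forwards in each round the longest prefix that it knows and that fits. An agent at distance $l\ge1$ from the leader knows $\rho^{s-l+1}$ bits after round $s\ge l$. Hence, for some $c>0$ and all large $t$, all agents of such a component know
\begin{equation}\label{leadercomp}
\text{at least }ct\text{ bits if }q\ge3,\qquad\text{at least }ct^{2/3}\text{ bits if }q=2.
\end{equation}

List the other components as $\C_1,\dots,\C_\nu$, with links pointing forward. Choose $k-1<\kappa_1<\dots<\kappa_\nu$ such that $\gamma<\lambda(q-1)/(8m\ln\kappa_\nu)$. We show by induction that all agents of $\C_l$ can know the first
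\begin{equation}\label{induct}
\frac{\lambda(q-1)\ln^2t}{8\ln\kappa_l\,\ln2}+O(\ln t)
\end{equation}
bits at time $t$. Choose $\lambda$ links entering $\C_l$. Deal the bits of $b(v_d)$ cyclically into $\lambda(q-1)$ strings, and send $q-1$ of them on each chosen link, using Proposition~\ref{Poneway} with $\kappa=\kappa_l$. Each sender lies in a component with a leader or in some $\C_j$ with $j<l$. By \eqref{leadercomp}, or by induction and $\kappa_j<\kappa_l$, it has the bits that it needs at all large times. If the code is started after a long enough fixed wait, during which zeros are sent, it has them at all times.

Inside $\C_l$, each agent forwards in each round all the bits that it holds. There are $O(\ln^2t)$ of them, so they fit in all late rounds. Bits that enter $\C_l$ by time $t$ are therefore known throughout $\C_l$ within $n+1$ rounds, that is, by a time $O(t)$. This changes the count only by $O(\ln t)$, and \eqref{induct} follows.

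All estimates of $v_d$ thus have error $O(e^{-\gamma'\ln^2t})$ for some $\gamma'>\max\{\gamma,0\}$. The factor $t$ in Proposition~\ref{Pcontrol} is absorbed by $\gamma'-\gamma$.
\end{proof}

The third theorem describes what exponential convergence requires. A protocol is called \emph{exponential} if it guarantees the rate $e^{-\alpha t}$ for some $\alpha>0$.

\begin{theorem}\label{T3}
Let Assumptions~\ref{A1} and~\ref{A3} hold, with $k\ge3$, and suppose that some leader is a root.
\begin{itemize}
\item[i)] For a fixed $q\ge3$, an exponential protocol exists if and only if every component contains a leader. For $q=2$ this condition is still necessary, and it suffices for the rate $e^{-ct^{2/3}}$ with some $c>0$.
\item[ii)] Let $\lambda<\infty$, and let packet $\sigma$ take $q_\sigma\ge2$ values, with $q_\sigma$ nondecreasing. An exponential protocol exists if $q_\sigma=2\sigma$. It exists only if $q_\sigma\ge c\,\sigma/\ln^2\sigma$ for some $c>0$ and all large $\sigma$.
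\item[iii)] Let $\lambda<\infty$ and fix $q\ge2$. Suppose that every finite delay is known to be at most $DT$. Let $\alpha^*(D)$ be the supremum of the numbers $\alpha$ for which the rate $e^{-\alpha t}$ can be guaranteed. Then, as $D\to\infty$,
\[
\alpha^*(D)=(4\gamma^*+o(1))\,\frac{\ln^2D}{DT}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The impossibility statements follow from the three parts of Proposition~\ref{Plower}, with $\theta=v_d$ and $\hat\theta=v_i$. For the converse statements, Proposition~\ref{Pcontrol} shows that it suffices to deliver bits of $b(v_d)$. In part i), this is done by \eqref{leadercomp}. In part ii), let each packet carry its index and one bit. Repeat each bit $k$ times and relay it along a spanning tree, with a fixed lag at each hop. Every agent then gains one bit every $k$ periods.

For part iii), fix $\kappa>k-1$ and $\epsilon\in(0,1)$. Divide time into epochs of equal length, each made of an active part of $o(D)$ packets followed by $D$ zeros. No nonzero packet survives into the next epoch, so all codes can be restarted there.

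On $\lambda$ links entering each component without a leader, use the first $R=\lfloor(1-\epsilon)\ln D/\ln\kappa\rfloor$ frames of the code of Section~\ref{oneway}, with
\[
S_1=\lceil\ln^3D\rceil,\qquad n_r=\lceil(R-r)\log_2\kappa\rceil\quad(r\le R),\qquad n_r=0\quad(r>R).
\]
Condition \eqref{fit} holds for large $D$, since $\sum n_r=O(\ln^2D)$. Each frame has $O(S_1\kappa^R)$ cells, so the active part has $O(D^{1-\epsilon}\ln^4D)$ packets. By Lemma~\ref{decode}, in each epoch the $\lambda$ links together deliver a block of
\[
P=(1+o(1))(1-\epsilon)^2\,\frac{\lambda(q-1)\ln^2D}{2\ln\kappa\,\ln2}
\]
bits. On internal links, run Proposition~\ref{Ptwoway} up to the first round with $\rho^s\ge P$, and use only that round for data. This takes a time polynomial in $\ln D$.

Now pass successive blocks of $b(v_d)$ through the network, one hop per epoch, with fixed lags. In a component with a leader, each block spreads from the leader along a tree. In any other component, each of its $\lambda$ pieces spreads from its point of entry along a tree. An internal link thus carries at most $P$ bits per epoch. After a bounded number of epochs, every agent gains $P$ bits per epoch. For large $D$, this guarantees every $\alpha<P\ln2/(m(D+o(D))T)$. Let $D\to\infty$, and then let $\epsilon\downarrow0$ and $\kappa\downarrow k-1$.
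\end{proof}

The constant $\gamma^*$ does not depend on $h$, on $T$ or on the number of agents. It is linear in $q-1$, so each additional bit per packet more than doubles it, but no fixed packet length changes the scale $\ln^2t$. Theorem~\ref{T3}~i) shows that a return path does change the scale. A directed chain led by its first agent is limited by \eqref{gstar} with $\lambda=1$. One more link, from the last agent to the first, permits exponential convergence with two-bit packets. These statements are asymptotic: the schemes use growing memory, and their transients can be long.

\begin{remark}
The lower bounds concern deterministic protocols, and this restriction is necessary. If $q\ge3$ and the delays are fixed before the agents draw random numbers, the return path in Proposition~\ref{Ptwoway} can be replaced by a hash, as in \cite{Guruswami,Langberg}. After the first part of a round, the sender draws $\xi$ uniformly from the field with $W^2$ elements. In eight bursts, it sends $\xi$ and the value at $\xi$ of the polynomial whose coefficients are the message bits. Some wrong candidate passes this test with probability at most $4k/W$. These bounds are summable over the rounds, so almost surely only finitely many rounds fail. Resending a whole prefix of $b(v_d)$ in each round, along a spanning tree rooted at a leader, then gives almost sure exponential convergence under Assumptions~\ref{A1} and~\ref{A3}.
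\end{remark}

The same arguments apply to a leader generated by a linear exosystem, which is the setting of \cite{AT}. With reliable ordered delivery, an unstable exosystem can be estimated whenever the bit rate is large enough \cite{Nair}. Under Assumption~\ref{A1} this is no longer so.

\begin{corollary}\label{exo}
Let Assumption~\ref{A1} hold, and let some leader be a root. Suppose that $\dot w=\mathbf Sw$, where $\mathbf S$ is known to all agents and $w(0)$ is known to the leaders. If $\mathbf S$ has no eigenvalue with positive real part, one-bit packets suffice for estimates with $\hat w_i-w\to0$ at all agents. If it has such an eigenvalue, $k\ge3$ and $\lambda<\infty$, then no protocol with a fixed $q$ keeps all the errors $\hat w_i-w$ bounded for every $w(0)$ and all admissible delays.
\end{corollary}

\begin{proof}
In the first case, apply Proposition~\ref{Pbit} with the leaders proposing $w(0)$, and set $\hat w_i=e^{\mathbf St}\hat\theta_i$. The matrix $e^{\mathbf St}$ grows at most polynomially. In the second case, let $\Pi$ be the spectral projection on the unstable subspace, and restrict $\theta=w(0)$ to this subspace. If $\hat w_i-w$ were always bounded, the estimate $e^{-\mathbf St}\Pi\hat w_i(t)$ would always converge exponentially to $\theta$. This contradicts Proposition~\ref{Plower}~i).
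\end{proof}

\section{Application to Euler-Lagrange systems}

Consider the fully actuated systems
\begin{equation}\label{EL}
M_i(p_i)\dot v_i+C_i(p_i,v_i)v_i+G_i(p_i)=u_i,\qquad\dot p_i=v_i.
\end{equation}
Assume the standard properties: $M_i$ is bounded and uniformly positive definite, $G_i$ is bounded, $|C_i(p_i,x)y|\le c_i|x||y|$, and $\dot M_i-2C_i$ is skew symmetric. Assume also that $M_i\dot x+C_ix+G_i=Y_i(p_i,v_i,x,\dot x)\vartheta_i$, where $\vartheta_i$ is a constant parameter vector and the known regressor $Y_i$ is bounded whenever $v_i,x,\dot x$ are bounded.

If $\vartheta_i$ is unknown, use the adaptive law of \cite{SL},
\[
u_i=Y_i\hat\vartheta_i-e_i,\qquad\dot{\hat\vartheta}_i=-Y_i^\top e_i,\qquad Y_i=Y_i(p_i,v_i,v_{r_i},\dot v_{r_i}),
\]
with $v_{r_i}$ given by \eqref{ref}. The function $\frac12e_i^\top M_ie_i+\frac12|\hat\vartheta_i-\vartheta_i|^2$ has derivative $-|e_i|^2$. Hence $e_i$ and $\hat\vartheta_i$ are bounded, and $e_i$ is square integrable. If $v_{r_i}$ and $\dot v_{r_i}$ are bounded, so is $\dot e_i$, and $e_i\to0$ by Barb\u alat's lemma. This is Assumption~\ref{A2}. If $\vartheta_i$ is known, the law $u_i=M_i(\dot v_{r_i}-e_i)+C_iv_i+G_i$ gives $\dot e_i=-e_i$, so Assumption~\ref{A3} holds. We obtain the following result.

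\begin{corollary}
Let the systems \eqref{EL} communicate according to Assumption~\ref{A1}. With unknown parameters, one-bit packets achieve Objectives~\ref{O1} and~\ref{O2} under the graph conditions of Theorem~\ref{T1}. With known parameters, Theorems~\ref{T2} and~\ref{T3} apply under their conditions on $\G$, $k$ and $q$.
\end{corollary}

For example, take a directed chain of two-link manipulators led by its first agent, with $k=10$. One-bit packets give $\gamma^*=1/(16\ln9)\approx0.028$, and one-byte packets give $\gamma^*=255/(16\ln9)\approx7.25$.

\section{Conclusion}

We studied the synchronization of second-order nonlinear agents that share a clock and communicate over links on which only a fraction of the packets is timely. One bit per packet achieves synchronization under the usual spanning tree conditions. For deterministic leader--follower protocols with $k\ge3$ and exponential local tracking, the optimal rate is given by \eqref{gstar} whenever some component has no leader. On such graphs, exponential convergence under unbounded delays requires packets asymptotically as long as a time stamp. Two cases remain open: the optimal rate for $k=2$, and whether one-bit packets permit exponential convergence on every strongly connected graph.

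\appendix

\section{Proof of Proposition~\ref{Plower}}\label{app}

We first attach to each transmitted word a short signature, such that the channel can make words with equal signatures indistinguishable. We then count signatures, and finally construct a single execution with slow convergence.

\subsection*{Step 1: Words with equal signatures}

Call two words of length $N$ \emph{confusable} if their packets can be given delays that produce the same arrivals and satisfy, for each word, the following conditions:
\begin{itemize}
\item the first packet, and at least one of any $k$ consecutive packets, has zero delay;
\item every packet is lost or arrives no later than the instant at which the last packet is sent.
\end{itemize}
Concatenating such delays preserves both conditions. In particular, an infinite concatenation is admissible for every $h\ge0$.

Fix $1<\kappa<k-1$ and put $\ell=\ln\kappa$. Choose integers $A\ge M\ge2$ such that
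\begin{equation}\label{MA}
\Big(\frac1k+\frac3M\Big)\Big(1+\frac{\kappa M}{M-1}\Big)\le1,\qquad q\sum_{\nu\ge A}e^{-2\nu/M^3}<1.
\end{equation}
This is possible because $1+\kappa<k$. One can take $M$ independent of $q$ and $A\le C\ln q$, where $C$ depends only on $k$ and $\kappa$.

For a word $x$ and a symbol $a$, let $t_{a,j}$ be the position of the $\lceil A\kappa^j\rceil$-th occurrence of $a$, if it exists. The \emph{signature} of $x$ records, for every symbol $a$ including $0$:
\begin{itemize}
\item the positions of the first $A$ occurrences of $a$, or of all of them if there are fewer;
\item the integer $\lfloor t_{a,j}/\kappa^j\rfloor$, for every $j\ge1$ such that $t_{a,j}$ exists.
\end{itemize}

\begin{lemma}\label{confuse}
Two words of the same length and with the same signature are confusable.
\end{lemma}

\begin{proof}
We first show that every word $x$ has a set $K(x)$ of positions with two properties. It contains the first position and one of any $k$ consecutive positions. Moreover, for every $a$ and $\nu\ge A$, it contains at most $(1/k+3/M)\nu$ of the first $\nu$ occurrences of $a$, whenever $a$ occurs at least $\nu$ times.

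Mark the occurrences numbered $1,M+1,2M+1,\dots$ of each symbol. Each maximal run of unmarked positions contains fewer than $M$ occurrences of any symbol. In each run, independently, select a uniformly random residue class modulo $k$. Let $K(x)$ consist of the marked and the selected positions. The first property is clear. Among the first $\nu\ge A$ occurrences of $a$, at most $2\nu/M$ are marked. The number of selected ones is a sum of independent variables $Z_l\in[0,c_l]$, one for each run, with $c_l\le M$ and $\sum c_l\le\nu$. Its mean is at most $\nu/k$. By Hoeffding's inequality, it exceeds $\nu/k+\nu/M$ with probability at most $e^{-2\nu/M^3}$. By \eqref{MA} and the union bound, some selection has the second property.

Now let $x$ and $x'$ have the same signature, and put
\[
\mathcal D=\{(s,x_s):s\in K(x)\}\cup\{(s,x'_s):s\in K(x')\}.
\]
Fix a symbol $a$ and a position $s$. Let $\nu$ and $\nu'$ count the occurrences of $a$ up to $s$ in $x$ and in $x'$. We claim that
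\begin{equation}\label{hall}
|\{s'\le s:(s',a)\in\mathcal D\}|\le\min\{\nu,\nu'\}.
\end{equation}
If $\min\{\nu,\nu'\}<A$, then $a$ occupies the same positions up to $s$ in both words, and \eqref{hall} is clear. Otherwise, suppose that $\nu\ge\nu'\ge A$, and let $j\ge0$ be the largest integer with $\lceil A\kappa^j\rceil\le\nu$. Then $\nu<A\kappa^{j+1}$ and $t_{a,j}\le s$. Since the signatures agree, $t'_{a,j}<s+\kappa^j$, and so $\nu'\ge(A-1)\kappa^j$. Thus $\nu\le\kappa M\nu'/(M-1)$. The left side of \eqref{hall} is at most $(1/k+3/M)(\nu+\nu')$, which is at most $\nu'$ by \eqref{MA}.

When $x$ is sent, deliver the packets in $K(x)$ immediately and store the others. For every remaining pair $(s,a)\in\mathcal D$, release a stored $a$ at the sending instant of packet $s$. By \eqref{hall}, one is always available. Packets that are never released are lost. The arrivals are exactly those listed in $\mathcal D$, and the same can be done when $x'$ is sent.
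\end{proof}

\subsection*{Step 2: Counting signatures}

A signature of a word of length at most $N$ has at most $q(A+\ln N/\ell)$ entries, each with at most $N+1$ possible values. For $2\le q\le N$, the number of signatures is therefore at most
\begin{equation}\label{crude}
\exp(C'q\ln^2N),
\end{equation}
where $C'$ depends only on $k$ and $\kappa$.

For the rest of this step, $q$ is fixed. By the pigeonhole principle, in a word of length at least $q\lceil A\kappa^j\rceil$,
\begin{equation}\label{fast}
\text{some symbol }a\text{ has }t_{a,j}\le q\lceil A\kappa^j\rceil.
\end{equation}
The entry of this symbol at level $j$ has $O(1)$ possible values. If the word is shorter, all entries at level $j$ have $O(1)$ possible values. Hence each level $j\le\ln N/\ell$ has $O((N/\kappa^j)^{q-1})$ possibilities. The number of signatures of words of length $N$ is thus at most
\begin{equation}\label{block}
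\exp\Big(\frac{(q-1)\ln^2N}{2\ell}+O(\ln N)\Big).
\end{equation}

A protocol must perform well at all times, and so it cannot attain \eqref{block} for every $N$. The next lemma shows that a factor $4$ is lost.

\begin{lemma}\label{anytime}
Let $V\subset\R^d$ be compact with positive measure. Let $\lambda$ infinite words depend measurably on $\theta\in V$, and let $\epsilon>0$. There are arbitrarily large $N$ and Borel sets $V'\subseteq V$ such that the signatures of the $\lambda$ prefixes of length $N$ are constant on $V'$, and
\[
\operatorname{vol}V'\ge\exp\Big(-\Big(\frac{\lambda(q-1)}{8\ell}+\epsilon\Big)\ln^2N\Big).
\]
\end{lemma}

\begin{proof}
Let $\iota$ range over the $\lambda q$ pairs formed by a word and a symbol. For $j\geq1$, put $u_{\iota,j}=\lceil\ln t_{\iota,j}\rceil$, with the value $\infty$ if $t_{\iota,j}$ does not exist. Note that $u_{\iota,j}\ge j\ell$.

Fix an integer $H\ge2$, and let the integer $U$ tend to infinity. The \emph{profile} of $\theta$ records all the numbers $u_{\iota,j}$ that are at most $HU$, together with their indices. There are at most $(HU+1)^{\lambda qHU/\ell}=e^{o(U^2)}$ profiles. So the profile is constant on a Borel set $V_1\subseteq V$ of measure at least $e^{-o(U^2)}$. For this profile and $u\le HU$, define
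\[
I(u)=\sum_{(\iota,j):\,u_{\iota,j}\le u}(u_{\iota,j}-j\ell).
\]
If $u$ is an integer and $N=\lfloor e^u\rfloor$, then $t_{\iota,j}\le N$ is equivalent to $u_{\iota,j}\le u$. The corresponding entry of the signature is a positive integer not exceeding $e^{u_{\iota,j}-j\ell}$. Hence at most
\begin{equation}\label{count}
(N+1)^{\lambda qA}e^{I(u)}
\end{equation}
tuples of signatures of the prefixes of length $N$ occur on $V_1$.

We find a good value of $u$ by averaging. Exchanging the sum and the integral gives
\[
\int_U^{HU}\frac{I(u)}{u^3}\,du\le\sum_{(\iota,j):\,u_{\iota,j}\le HU}\frac{u_{\iota,j}-j\ell}{2\max\{U,u_{\iota,j}\}^2}.
\]
There are at most $\lambda qU/\ell$ terms with $j\ell\le U$, and each is at most $1/(2U)$. For $U<j\ell\le HU$, each term is at most
\[
\max_{y>0}\frac{y-j\ell}{2y^2}=\frac1{8j\ell}.
\]
Moreover, by \eqref{fast}, for each word and each $j$ one symbol has $u_{\iota,j}-j\ell=O(1)$. Its term is $O(j^{-2})$ or is absent. Summing over $j$,
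\[
\int_U^{HU}\frac{I(u)}{u^2}\,\frac{du}{u}\le\frac{\lambda(q-1)}{8\ell}\ln H+\frac{\lambda q}{2\ell}+O(1/U).
\]
The measure $du/u$ has mass $\ln H$ on $[U,HU]$. If $H$ is chosen large enough, then for all large $U$ there is $u\in[U,HU]$ with
\[
I(u)\le\Big(\frac{\lambda(q-1)}{8\ell}+\frac\epsilon2\Big)u^2.
\]
Since $I(u)=I(\lfloor u\rfloor)$, we may apply \eqref{count} with $N=\lfloor e^{\lfloor u\rfloor}\rfloor$. Take for $V'$ a subset of $V_1$ of largest measure on which the tuple of signatures is constant. All the other factors are $e^{o(u^2)}$, and $\ln N=u+O(1)$.
\end{proof}

\subsection*{Step 3: Construction of the execution}

Let $\C$ be the component in the statement. Give zero delay to all packets, except those on the $\lambda$ links that enter $\C$. The senders on these links cannot be reached from $\C$. Hence the $\lambda$ words that they send are Borel functions of $\theta$ alone, and do not depend on the remaining delays. Since $\C$ has no leader, $\hat\theta(t)$ is determined by the arrivals on these links up to time $t$.

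We fix the remaining delays in stages. At the start of a stage we have an integer $N_0$ and a compact set $V$ of positive measure, on which the first $N_0$ symbols of the $\lambda$ words are constant. The delays of these packets have been fixed, and each packet is lost or has arrived by time $N_0T$. Initially, $N_0=0$ and $V$ is a closed ball inside the given one.

Suppose that we have found $N$ and a Borel set $V'\subseteq V$, of measure $\mu>0$, with the following property: on each of the $\lambda$ links, the next $N$ symbols for any two points of $V'$ form confusable words. Split $V'$ into finitely many classes according to these symbols. From each class, delete the points that have a neighborhood meeting the class in a null set. This removes a null set. What remains has diameter at least $\mu^{1/d}$, so it contains points $\theta',\theta''$ at distance at least $\mu^{1/d}/2$.

The delays that confuse their words lead to the same value of $\hat\theta((N_0+N)T)$. One of the two points, say $\theta'$, is at distance at least $\mu^{1/d}/4$ from this value. Adopt the delays belonging to $\theta'$. Let $V^+$ be a compact subset of positive measure of the class of $\theta'$, lying within distance $\mu^{1/d}/8$ of $\theta'$. All points of $V^+$ produce the same arrivals up to time $(N_0+N)T$. Whatever the later delays are,
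\begin{equation}\label{stage}
\Delta((N_0+N)T)\ge\mu^{1/d}/8\qquad\text{for all }\theta\in V^+.
\end{equation}
The next stage starts from $N_0+N$ and $V^+$. The nested compact sets have a common point $\theta$. The concatenated delays are admissible, and \eqref{stage} holds for this $\theta$ at every stage.

It remains to choose $N$ and $V'$. In each case Lemma~\ref{confuse} gives confusability, and $N$ is taken so large that $N_0$ and $\operatorname{vol}V$ have a negligible effect.

For i), apply Lemma~\ref{anytime} to the words that follow position $N_0$. Let $\kappa\uparrow k-1$ and $\epsilon\downarrow0$ along the stages. Then \eqref{stage} gives the stated bound.

For ii), fix $\kappa$, and choose $N_1=N_0+N$ along a sequence on which $q_{N_1}\ln^2N_1/N_1\to0$. Regard the next $N$ symbols as a word over an alphabet of size $q_{N_1}\le N_1$. By \eqref{crude}, some tuple of signatures occurs on a set of measure at least $\exp(-C'\lambda q_{N_1}\ln^2N_1)\operatorname{vol}V=e^{-o(N_1)}$.

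For iii), fix $\kappa$ and take $N=LD$ with $L$ large. Cut the next $N$ symbols into $L$ blocks of length $D$, and apply Lemma~\ref{confuse} to each block separately. All finite delays are then less than $DT$. By \eqref{block}, the signatures of all the blocks are constant on a set of measure at least
\[
\exp\Big(-L\lambda\Big(\frac{(q-1)\ln^2D}{2\ell}+O(\ln D)\Big)\Big)\operatorname{vol}V.
\]
Let $L\to\infty$ along the stages. Then \eqref{stage} gives
\[
\liminf_{t\to\infty}\frac{-\ln\Delta(t)}{t}\le\frac{\lambda}{dDT}\Big(\frac{(q-1)\ln^2D}{2\ln\kappa}+O(\ln D)\Big),
\]
where the implied constant depends only on $k,q,\kappa$. Letting $\kappa\uparrow k-1$ slowly enough as $D\to\infty$ completes the proof. \qed

\end{document}
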